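\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Logistic regression with peer-group effects:\\ a short proof via exponential tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis, Dikkala and Panageas showed that one sample from an Ising model on a hypergraph suffices to estimate both the regression coefficients of its external field and the strength of its interactions. With $n$ nodes, $d$ covariates and hyperedges of size at most $m$, the Maximum Pseudo-Likelihood Estimator (MPLE) has error $2^{O(m)}\sqrt{d/n}$, and $O(\ln n)$ gradient steps attain this accuracy. We give a short, self-contained proof of their theorem. Tilting the model by a function with bounded differences changes its single-site conditional distributions by a bounded amount. Hence an expectation bound that uses only these conditional distributions yields an exponential tail bound. This one observation controls both the gradient and the Hessian of the log-pseudolikelihood. The proof also gives the error bound $2^{O(m)}\sqrt{(d+\ln(1/\delta))/n}$ at confidence $1-\delta$, and shows that the original hypothesis on the projection matrix of the covariates is redundant.
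\end{abstract}

\section{Introduction}

Can one snapshot of a social network tell us how much of its members' behavior is due to their own attributes, and how much to the groups they belong to? Daskalakis, Dikkala and Panageas~\cite{DDP20} studied this question in the following model. Each node $i\in[n]$ of a known weighted hypergraph has known covariates $\vec{x}_i\in\R^d$, and the behaviors $\vec{y}\in\{\pm1\}^n$ are drawn once from
\begin{equation}\label{eq:model}
\mu(\vec{y})\;\propto\;\exp\Big(\sum_{i=1}^n(\theta_0^\top\vec{x}_i)\,y_i+\beta_0 f(\vec{y})\Big),
\qquad f(\vec{y})=\sum_{e\in E}w_e\vec{y}_e,\qquad \vec{y}_e=\prod_{i\in e}y_i .
\end{equation}
The unknown parameters are the individual effects $\theta_0\in\R^d$ and the peer-group effect $\beta_0\in\R$. The case $\beta_0=0$ is ordinary logistic regression, and quadratic $f$ had been treated in~\cite{Cha07,GM20,DDP19}. Our purpose is to give a simpler proof of the main result of~\cite{DDP20}.

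\begin{theorem}[Informal, \cite{DDP20}]\label{thm:informal}
Suppose that hyperedges have between $2$ and $m$ vertices, that weighted degrees are bounded, and that the squared weights of the hyperedges of size $m$ add up to $\Omega(n)$. Suppose also that the parameters and covariates are bounded and that the design is well conditioned. Then for large $n$, with probability at least $99.9\%$, the MPLE is within $2^{O(m)}\sqrt{d/n}$ of $(\theta_0,\beta_0)$. For fixed $m$, projected gradient descent reaches this accuracy in $O(\ln n)$ iterations.
\end{theorem}

\paragraph{Discussion of Main Result.}
The formal statement, Theorem~\ref{thm:main}, contains both the statistical and the algorithmic part of \cite[Theorem~3.1]{DDP20}. As there, weights may have either sign, a node may have any number of neighbors, and there is no high-temperature condition. We obtain two small improvements along the way. The error grows like $\sqrt{\ln(1/\delta)}$, rather than $\sqrt{1/\delta}$, in the failure probability $\delta$. Also, we do not assume an $\ell_\infty$ bound on the matrix $F$ that projects away the covariates, because such a bound follows from the other assumptions.

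\paragraph{Techniques.}
We keep the outline of~\cite{DDP19,DDP20}: the log-pseudolikelihood has a small gradient at the true parameters, and it is strongly concave. The second claim is the hard one. It comes down to showing that $\norm{F\nabla f(\vec{y})}_2^2=\Omega(n)$ with high probability. To prove this, \cite{DDP20} extracts an auxiliary matrix from the hypergraph and bounds several of its norms. It then matches rows to columns by an index selection procedure, bounds from below a sum of conditional expectations along the matching, and controls the fluctuations around that sum by exchangeable pairs. The selection step and the fluctuation bound rest on further arguments from~\cite{DDP19}.

We need no auxiliary matrix, matching or variance computation. A lower bound on the plain \emph{expectation} of $\norm{F\nabla f}_2^2$ can be read off from one coefficient of each coordinate of $F\nabla f$. This bound holds under every distribution whose single-site conditional probabilities stay away from $0$ and $1$. One such distribution is $\mu$ reweighted by $\exp(-t\norm{F\nabla f}_2^2)$, with $t>0$ a constant. Since the mean is still $\Omega(n)$ after small values have been favored exponentially, small values must be exponentially rare under $\mu$. Lemma~\ref{lem:tilt} makes this precise using only the inequalities of Jensen and Markov. The same lemma bounds the gradient.

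\subsection{More Related Work}

Pseudolikelihood is due to Besag~\cite{Bes75}, and its single-sample analysis on general weighted graphs begins with Chatterjee~\cite{Cha07}. Later work extends the theory in several directions, but we know of no other proof of the full theorem of~\cite{DDP20}. For pairwise interactions, \cite{DDDK21,DDDGK21,MNHBM21} treat richer parameter classes. They condition on subsets of the nodes to reach Dobrushin's regime and then apply concentration inequalities valid in that regime. For higher-order interactions, Mukherjee, Son and Bhattacharya~\cite{MSB20} estimate $\beta_0$ when there is no external field. Miles and Bhattacharya~\cite{MB26} do inference on $\theta_0$ when the interactions are known and neighborhoods have bounded size. Mukherjee, Sen and Wu~\cite{MSW26} study joint estimation for cubic interactions and a constant field.

Several of our ingredients are borrowed. The reduction to $\norm{F\nabla f}_2^2$ is from~\cite{DDP19,DDP20}, and the use of a heaviest hyperedge at each node is from~\cite{DDP20}. Lemma~\ref{lem:coef} is a form of the Parity Lemma of~\cite{DDP20} and of the anti-concentration bound of Klivans and Meka~\cite[Section~6]{KM17}. Gaussian tails for conditionally centered sums, as in Lemma~\ref{lem:grad}, can also be obtained by the method of~\cite{Cha07b}. Exponential tilting is classical. Tilting by the Hamiltonian, which amounts to a change of temperature, is used to bound the Hamiltonian from below in this literature; see e.g.~\cite[Lemma~2.5]{CSW24}. The effect of a general tilt on single-site conditionals is used in~\cite{LSSX26}, together with a coupling of Markov chains, to prove concentration. Our contribution is the observation that tilting by $\norm{F\nabla f}_2^2$ itself reduces strong concavity to a first-moment bound. Every lemma we use is proved below.

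\section{Preliminaries}

We write $\vec{y}_{-i}$ and $\vec{y}_{-S}$ for the coordinates of $\vec{y}$ other than $i$ and outside $S$, and $\vec{y}_S$ for the monomial $\prod_{i\in S}y_i$. The coefficient of $\vec{y}_S$ in a multilinear polynomial $g$ is $\hat g(S)$. A \emph{flip} changes the sign of one coordinate of $\vec{y}$. The matrix $X\in\R^{n\times d}$, where $d\ge1$, has rows $\vec{x}_i^\top$. We abbreviate $\omega=(\theta,\beta)$ and $\omega_0=(\theta_0,\beta_0)$. The symbol $\Pr$ always refers to $\vec{y}\sim\mu$.

\subsection{Ising Model and Inference}

Each hyperedge $e\in E$ is a subset of $[n]$ with $2\le|e|\le m$, and we put $w_e=0$ for all other subsets. Define
\[
f_i=\frac{\partial f}{\partial y_i}=\sum_{e\ni i}w_e\vec{y}_{e\setminus\{i\}},\qquad
\vec{f}=(f_1,\dots,f_n),\qquad \vec{z}_i=(\vec{x}_i,f_i)\in\R^{d+1}.
\]
Neither $f_i$ nor $\vec{z}_i$ depends on $y_i$. The \emph{local fields} of a strictly positive distribution $\nu$ on $\{\pm1\}^n$ are
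\[
h_i^\nu(\vec{y}_{-i})=\frac12\ln\frac{\nu(y_i=+1,\vec{y}_{-i})}{\nu(y_i=-1,\vec{y}_{-i})},
\qquad\text{so that}\qquad \E_\nu[y_i\mid\vec{y}_{-i}]=\tanh h_i^\nu .
\]
For the model~\eqref{eq:model} we have $h_i^\mu=\omega_0^\top\vec{z}_i$. We call $\nu$ an \emph{$\varepsilon$-perturbation} of $\mu$ if $|h_i^\nu-h_i^\mu|\le\varepsilon$ for all $i$ and all $\vec{y}_{-i}$.

\subsection{Assumptions}

Fix positive constants $B,\Theta,M,\kappa$ and $\gamma\le1$.

\begin{assumption}[Bounded degree]\label{as:deg}
$\sum_{e\ni i}|w_e|\le1$ for every node $i$.
\end{assumption}

\begin{assumption}[Weight on the largest hyperedges]\label{as:weight}
$\sum_{|e|=m}w_e^2\ge\gamma n$.
\end{assumption}

\begin{assumption}[Parameters and features]\label{as:par}
The true parameter lies in the known set $\mathbb{B}=\{(\theta,\beta):\norm{\theta}_2\le\Theta,\ |\beta|\le B\}$. Moreover, $\norm{\vec{x}_i}_2\le M$ for all $i$, and $\frac1nX^\top X\succeq\kappa I$.
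\end{assumption}

All of these are assumed in~\cite{DDP20}.\footnote{Taking traces in Assumption~\ref{as:par} gives $d\le M^2/\kappa$, here as in~\cite{DDP20}. We do not use this.} Any other constant in Assumption~\ref{as:deg} reduces to $1$ by rescaling $w$ and $\beta_0$. A flip of $y_j$ affects only the hyperedges $e\ni j$, and each of them changes $|e|-1$ coordinates of $\vec{f}$ by $2|w_e|$. Hence
\begin{equation}\label{eq:flip}
\norm{\vec{f}(\vec{y})}_\infty\le1,\qquad\text{and}\qquad
\norm{\vec{f}(\vec{y})-\vec{f}(\vec{y}')}_1\le2(m-1)\quad\text{if $\vec{y},\vec{y}'$ differ by a flip.}
\end{equation}
Let $\mathcal{K}\supset\mathbb{B}$ be the closed ball of radius $B+\Theta+1$ about the origin, and set
\[
R=\sqrt{M^2+1},\qquad L=R(B+\Theta+1),\qquad \rho=M^2/\kappa .
\]
Then $\norm{\vec{z}_i}_2\le R$, and $|\omega^\top\vec{z}_i|\le L$ for $\omega\in\mathcal{K}$. Every $1$-perturbation $\nu$ of $\mu$ satisfies $|h_i^\nu|\le R(B+\Theta)+1\le L$.

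\subsection{Pseudo-Likelihood: Gradient and Hessian}

The MPLE $\hat\omega$ maximizes over $\R^{d+1}$ the average conditional log-likelihood of $y_i$ given $\vec{y}_{-i}$, namely
\[
LPL(\omega)=\frac1n\sum_{i=1}^n\Big[y_i\,\omega^\top\vec{z}_i-\ln\big(2\cosh(\omega^\top\vec{z}_i)\big)\Big].
\]
The gradient and Hessian of this function are
\begin{equation}\label{eq:derivs}
\nabla LPL(\omega)=\frac1n\sum_{i=1}^n\big(y_i-\tanh(\omega^\top\vec{z}_i)\big)\vec{z}_i,
\qquad
H_\omega=-\frac1n\sum_{i=1}^n\frac{\vec{z}_i\vec{z}_i^\top}{\cosh^2(\omega^\top\vec{z}_i)} .
\end{equation}
Thus $0\preceq-H_\omega\preceq R^2I$ everywhere, and $LPL$ is concave. With $\Pi$ the Euclidean projection onto $\mathbb{B}$, projected gradient descent on $-LPL$ is the iteration
\begin{equation}\label{eq:pgd}
\omega^{(0)}=0,\qquad \omega^{(t+1)}=\Pi\big(T(\omega^{(t)})\big),\qquad\text{where}\quad T(\omega)=\omega+R^{-2}\nabla LPL(\omega).
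\end{equation}
A standard contraction argument handles the estimator and the algorithm together.

\begin{lemma}[Consistency]\label{lem:det}
Let $\alpha>0$ and $0<r\le1$. Suppose that the sample satisfies
\begin{enumerate}
\item[\textup{(I)}] $\norm{\nabla LPL(\omega_0)}_2\le\alpha r$, and
\item[\textup{(II)}] $-H_\omega\succeq\alpha I$ for all $\omega\in\mathcal{K}$.
\end{enumerate}
Then the MPLE exists and is unique, $\norm{\hat\omega-\omega_0}_2\le r$, and $\|\omega^{(t)}-\omega_0\|_2\le r+(B+\Theta)e^{-\alpha t/R^2}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $q=1-\alpha/R^2$. On $\mathcal{K}$, the symmetric Jacobian $I+R^{-2}H_\omega$ of $T$ has eigenvalues in $[0,q]$, so $T$ is $q$-Lipschitz there. By (I), $\norm{T(\omega_0)-\omega_0}_2\le(1-q)r$. Therefore
\begin{equation}\label{eq:contract}
\norm{T(\omega)-\omega_0}_2\le q\norm{\omega-\omega_0}_2+(1-q)r\qquad\text{for all }\omega\in\mathcal{K}.
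\end{equation}
The closed ball of radius $r$ about $\omega_0$ lies in $\mathcal{K}$, and the contraction $T$ maps it into itself. So it contains a fixed point of $T$, which is a zero of $\nabla LPL$. This point is a global maximizer by concavity, and it is the only one because the Hessian there is negative definite. Finally, $\Pi$ does not increase the distance to $\omega_0\in\mathbb{B}$, so \eqref{eq:contract} and induction give $\|\omega^{(t)}-\omega_0\|_2\le r+q^t\norm{\omega_0}_2$.
\end{proof}

It remains to show that (I) and (II) hold with high probability.

\section{The MPLE: Concentration and Strong Concavity}

\begin{theorem}[Main (Formal)]\label{thm:main}
There is a constant $C$, depending only on $B,\Theta,M,\kappa,\gamma$, with the following property. Let $\vec{y}$ be one sample from~\eqref{eq:model} under Assumptions~\ref{as:deg}--\ref{as:par}. Let $\delta\in(0,1)$, and let $n$ be large enough that
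\[
r:=C^m\sqrt{\frac{d+\ln(1/\delta)}{n}}\le1 .
\]
Then, with probability at least $1-\delta$, the MPLE exists and is unique, and
\[
\norm{\hat\omega-\omega_0}_2\le r,\qquad \|\omega^{(t)}-\omega_0\|_2\le2r\quad\text{for all }t\ge C^m\ln n .
\]
After $\vec{f}$ has been computed once in $O(m|E|)$ operations, each iteration of~\eqref{eq:pgd} takes $O(nd)$ operations.
\end{theorem}

Taking $\delta=10^{-3}$ gives \cite[Theorem~3.1]{DDP20}. That result is also for sufficiently large $n$, and the condition $r\le1$ makes this requirement explicit. Both (I) and (II) will follow from the next lemma.

\begin{lemma}[Tilting]\label{lem:tilt}
Let $b,\varepsilon>0$, and let $Q:\{\pm1\}^n\to\R$ change by at most $2b$ under any flip. If $\E_\nu Q\le a$ for every $\varepsilon$-perturbation $\nu$ of $\mu$, then
\[
\Pr[Q\ge a+s]\le e^{-\varepsilon s/b}\qquad\text{for all }s\ge0 .
\]
\end{lemma}

\begin{proof}
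Let $t=\varepsilon/b$ and $\nu=\mu\, e^{tQ}/\E_\mu e^{tQ}$. Then
\[
|h_i^\nu-h_i^\mu|=\tfrac t2\,\big|Q(y_i=+1,\vec{y}_{-i})-Q(y_i=-1,\vec{y}_{-i})\big|\le\varepsilon,
\]
so $\E_\nu Q\le a$. Jensen's inequality gives $1/\E_\mu e^{tQ}=\E_\nu e^{-tQ}\ge e^{-ta}$. By Markov's inequality, $\Pr[Q\ge a+s]\le e^{-t(a+s)}\E_\mu e^{tQ}\le e^{-ts}$.
\end{proof}

\subsection{Concentration of the Gradient (I)}

\begin{lemma}[Gradient bound]\label{lem:grad}
For every $\varepsilon>0$,
\[
\Pr\big[\norm{\nabla LPL(\omega_0)}_2\ge4R\varepsilon\big]\le5^{d+1}\exp\Big(-\frac{\varepsilon^2n}{(B+2)m}\Big).
\]
\end{lemma}

\begin{proof}
Fix a unit vector $\vec{u}\in\R^{d+1}$ and let
\[
Q=n\,\vec{u}^\top\nabla LPL(\omega_0)=\sum_i\big(y_i-\tanh(\omega_0^\top\vec{z}_i)\big)\,\vec{u}^\top\vec{z}_i .
\]
A flip of $y_j$ changes the $j$th summand by at most $2R$. Any other summand changes only through $f_i\in[-1,1]$, and its derivative in $f_i$ is at most $BR+2\le(B+2)R$ in absolute value. By~\eqref{eq:flip}, $Q$ changes by at most $2b$, where $b=(B+2)Rm$.

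Let $\nu$ be an $\varepsilon$-perturbation of $\mu$. Conditioning the $i$th summand on $\vec{y}_{-i}$, and using that $\tanh$ is $1$-Lipschitz,
\[
\E_\nu Q=\sum_i\E_\nu\big[(\tanh h_i^\nu-\tanh h_i^\mu)\,\vec{u}^\top\vec{z}_i\big]\le\varepsilon Rn .
\]
Lemma~\ref{lem:tilt} with $a=s=\varepsilon Rn$ gives $\Pr[\vec{u}^\top\nabla LPL(\omega_0)\ge2R\varepsilon]\le\exp(-\varepsilon^2n/((B+2)m))$.

To finish, take a union bound over a maximal $\frac12$-separated set $\mathcal{N}$ of unit vectors. Comparing volumes gives $|\mathcal{N}|\le5^{d+1}$. Every unit vector is within $\frac12$ of $\mathcal{N}$, so $\norm{\vec{v}}_2\le2\max_{\vec{u}\in\mathcal{N}}\vec{u}^\top\vec{v}$ for all $\vec{v}$.
\end{proof}

\subsection{Strong Concavity of the Log-Pseudolikelihood (II)}

Let $P=X(X^\top X)^{-1}X^\top$ be the orthogonal projection onto the column space of $X$, and let $F=I-P$. By Assumption~\ref{as:par},
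\begin{equation}\label{eq:P}
|P_{ij}|=|\vec{x}_i^\top(X^\top X)^{-1}\vec{x}_j|\le\rho/n,
\qquad\text{and hence}\qquad \norm{F\vec{v}}_\infty\le(1+\rho)\norm{\vec{v}}_\infty\quad\text{for all }\vec{v}\in\R^n .
\end{equation}
Set
\[
c=\tfrac12\gamma^2e^{-2Lm}\le1,\qquad \alpha=\frac{c}{(1+4/\kappa)\cosh^2L}.
\]

\paragraph{Reduction to one statistic.}
We claim that
\begin{equation}\label{eq:reduce}
\norm{F\vec{f}}_2^2\ge cn\quad\Longrightarrow\quad\text{(II)}.
\end{equation}
Given $\vec{u}=(\vec{v},\tau)\in\R^d\times\R$, let $D=\frac1n\sum_i(\vec{u}^\top\vec{z}_i)^2=\frac1n\norm{X\vec{v}+\tau\vec{f}}_2^2$. Applying the projection $F$, which annihilates $X\vec{v}$, gives $D\ge c\tau^2$. It follows that
\[
\kappa\norm{\vec{v}}_2^2\le\tfrac1n\norm{X\vec{v}}_2^2\le2D+\tfrac2n\tau^2\norm{\vec{f}}_2^2\le 2D+2\tau^2\le4D/c .
\]
So $\norm{\vec{u}}_2^2\le(1+4/\kappa)D/c$. For $\omega\in\mathcal{K}$, \eqref{eq:derivs} now gives $-\vec{u}^\top H_\omega\vec{u}\ge D/\cosh^2L\ge\alpha\norm{\vec{u}}_2^2$, as claimed.

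\paragraph{Lower bound on the statistic.}
We bound its expectation by looking at one top-degree coefficient of each coordinate of $F\vec{f}$, and then we tilt.

\begin{lemma}[One coefficient suffices]\label{lem:coef}
Suppose that $|h_i^\nu|\le L$ for all $i$ and $\vec{y}_{-i}$. If $g$ is multilinear of degree at most $k$ and $|S|=k$, then $\E_\nu g^2\ge e^{-2Lk}\,\hat g(S)^2$.
\end{lemma}

\begin{proof}
Condition on $\vec{y}_{-S}$. No monomial of $g$ has a support strictly containing $S$, so the uniform average of $g\cdot\vec{y}_S$ over the $2^k$ assignments to $S$ equals $\hat g(S)$. By Cauchy--Schwarz, the uniform average of $g^2$ is at least $\hat g(S)^2$. Each assignment is within $k$ flips of the most likely one, and a flip changes $\nu$ by a factor of at most $e^{2L}$. So each assignment has conditional probability at least $e^{-2Lk}2^{-k}$.
\end{proof}

\begin{lemma}[The residual is large]\label{lem:residual}
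If $n\ge\rho/\gamma$, then
\[
\Pr\big[\norm{F\vec{f}}_2^2\le cn\big]\le\exp\Big(-\frac{cn}{2m(1+\rho)}\Big).
\]
\end{lemma}

\begin{proof}
For each node $i$, choose a set $e_i\ni i$ of size $m$ with $|w_{e_i}|$ as large as possible, and let $S_i=e_i\setminus\{i\}$. By Assumptions~\ref{as:deg} and~\ref{as:weight},
\[
\sum_i|w_{e_i}|\;\ge\;\sum_i\ \sum_{e\ni i,\,|e|=m}w_e^2\;=\;m\sum_{|e|=m}w_e^2\;\ge\;2\gamma n .
\]
The polynomial $g_i=(F\vec{f})_i=f_i-\sum_jP_{ij}f_j$ has degree at most $m-1=|S_i|$, and
\[
\hat g_i(S_i)=w_{e_i}-\sum_{j\notin S_i}P_{ij}\,w_{S_i\cup\{j\}} .
\]
The sets $S_i\cup\{j\}$ are distinct and share a node, since $S_i\ne\emptyset$. Their absolute weights therefore add up to at most $1$, and \eqref{eq:P} gives $|\hat g_i(S_i)|\ge|w_{e_i}|-\rho/n$. Hence $\sum_i|\hat g_i(S_i)|\ge2\gamma n-\rho\ge\gamma n$. By Lemma~\ref{lem:coef} and Cauchy--Schwarz, every $1$-perturbation $\nu$ of $\mu$ satisfies
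\[
\E_\nu\norm{F\vec{f}}_2^2\;\ge\;e^{-2Lm}\sum_i\hat g_i(S_i)^2\;\ge\;e^{-2Lm}\gamma^2n\;=\;2cn .
\]
If a flip turns $\vec{f}$ into $\vec{f}'$, then by~\eqref{eq:flip} and~\eqref{eq:P},
\[
\Big|\norm{F\vec{f}}_2^2-\norm{F\vec{f}'}_2^2\Big|
=\big|(\vec{f}-\vec{f}')^\top F(\vec{f}+\vec{f}')\big|
\le\norm{\vec{f}-\vec{f}'}_1\norm{F(\vec{f}+\vec{f}')}_\infty\le4m(1+\rho).
\]
Apply Lemma~\ref{lem:tilt} to $Q=-\norm{F\vec{f}}_2^2$, with $\varepsilon=1$, $b=2m(1+\rho)$, $a=-2cn$ and $s=cn$.
\end{proof}

\paragraph{Putting it all together.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $r\le1$, we have $n\ge r^2n=C^{2m}(d+\ln(1/\delta))$. In particular $n\ge\rho/\gamma$ if $C$ is large. Use Lemma~\ref{lem:grad} with $\varepsilon=\alpha r/(4R)$ for (I), and Lemma~\ref{lem:residual} with~\eqref{eq:reduce} for (II). The probability that either condition fails is at most
\[
5^{d+1}\exp\Big(-\frac{\alpha^2r^2n}{16R^2(B+2)m}\Big)+\exp\Big(-\frac{cn}{2m(1+\rho)}\Big).
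\]
Both $c$ and $\alpha$ are constant multiples of $e^{-2Lm}$. So for $C$ large in terms of $B,\Theta,M,\kappa,\gamma$ alone, both fractions are at least $4(d+\ln(1/\delta))$. The failure probability is then at most $(5^{d+1}+1)e^{-4d}\delta^4\le\delta$.

When (I) and (II) hold, Lemma~\ref{lem:det} gives the claims about $\hat\omega$. We may also assume that $C^m\ge\max\{R^2/\alpha,\,B+\Theta\}$. For $t\ge C^m\ln n$, the same lemma then gives $\|\omega^{(t)}-\omega_0\|_2\le r+(B+\Theta)/n\le2r$.

Finally, one pass over the hyperedges computes all the numbers $f_i=y_i\sum_{e\ni i}w_e\vec{y}_e$. An iteration evaluates the gradient in~\eqref{eq:derivs} and applies $\Pi$, which rescales $\theta$ if necessary and clips $\beta$. This takes $O(nd)$ operations.
\end{proof}

\section{Conclusion}

The theorem of~\cite{DDP20} follows from two first-moment estimates, because both estimates survive a bounded change in the local fields. Daskalakis, Dikkala and Panageas asked whether the exponential dependence on $m$ can be improved, and we do not settle this. In our proof it enters only through Lemma~\ref{lem:coef}. A better lower bound on $\E_\nu\norm{F\vec{f}}_2^2$, valid for all $1$-perturbations $\nu$ of $\mu$, would improve the rate directly.

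\appendix
\section{Projected Gradient Descent with a Stopping Rule}

This appendix is not needed for Theorem~\ref{thm:main}. The pseudocode in~\cite{DDP20} stops when the gradient has norm at most $n^{-1/2}$, and we check that this rule also works for~\eqref{eq:pgd}. (The step size there is written $1/(\Theta^2+1)$. It agrees with ours once $M$ and $\Theta$ are both replaced by their maximum.)

As in~\cite{DDP20}, suppose that $\omega_0$ is interior to $\mathbb{B}$ and that $n$ is so large that the ball of radius $r$ about $\omega_0$ lies in $\mathbb{B}$. When (I) and (II) hold, $\hat\omega\in\mathbb{B}$ is then a fixed point of $\Pi\circ T$, which is $q$-Lipschitz on $\mathbb{B}$ with $q=1-\alpha/R^2$. Hence
\[
\|\nabla LPL(\omega^{(t)})\|_2\le R^2\|\omega^{(t)}-\hat\omega\|_2\le R^2(B+\Theta)q^t,
\]
and for fixed $m$ the rule is met within $O(\ln n)$ iterations. When it is met, (II) gives $\|\omega^{(t)}-\hat\omega\|_2\le1/(\alpha\sqrt n)$, and further steps do not increase this distance. The output is therefore within $r+2^{O(m)}/\sqrt n$ of $\omega_0$.

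\end{document}
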